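\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\D}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\bsp}{b_{\rm sp}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Equilibration and Metastability\\ in Self-Programming Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the synaptic couplings (the `programme') of the Uezu--Coolen network approach equilibrium. We work without external fields and in the adiabatic limit, where the slowest couplings obey a Langevin equation driven by the free energy of all faster variables. For any number of levels and any positive noise strengths, the stationary autocorrelation of the slowest couplings decays exponentially, uniformly in the number $N$ of neurons. If all replica dimensions obey $m_\ell\le1$, we prove a logarithmic Sobolev inequality for the slowest level, with a constant independent of $N$ and of the neuronal temperature. This level then equilibrates in a time $O(\log N)$, also in the spin-glass phases. For a single level with any real $m>1$ we prove an $N$-independent logarithmic Sobolev inequality outside the closed interval between the two bifurcation lines of the replica-symmetric equation. For $m\le2$ this excludes only the critical point. For $m>2$ the relaxation time is exponentially large in $N$ on a sub-interval containing the first-order transition.
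\end{abstract}

\section{Introduction}

A self-programming network consists of $N$ binary neurons and of symmetric couplings which adapt slowly to the neuronal correlations, subject to decay and to noise. Its stationary state is a replica theory whose dimensions are ratios of temperatures. In this paper we ask whether the couplings reach that state on their own time-scale, and whether they keep a programme once they have found one. Since the couplings move on the free energy surface of a spin glass, one might expect their relaxation time to diverge with $N$ at all low temperatures. We find that it often does not.

Models of this type were introduced by Coolen, Penney and Sherrington \cite{CPS} and by Dotsenko, Franz and M\'ezard \cite{DFM}. With one level of couplings the stationary law is a Gaussian weighted by $Z^m$, where $Z$ is the partition function of the Sherrington--Kirkpatrick (SK) model and $m$ is the ratio of the neuronal to the synaptic temperature. Uezu and Coolen \cite{UC} extended the model to $L$ nested levels, with dimensions $m_1,\ldots,m_L$. They found spin-glass phases $SG_1,\ldots,SG_L$ and many discontinuous transitions. Their aim was to learn when the levels of a programme become locked, and they interpreted $SG_L$ as a state which is frozen at every level. These conclusions about the dynamics were drawn from a static calculation.

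The rigorous work since then has also been mostly static. Talagrand \cite{Tal} computed the free energy for $L=1$ and all $m>0$. Contucci and Mingione \cite{CM} solved a hierarchical model with all $m_\ell<1$, whose phases were studied in \cite{CCMT}; see \cite{CKM} for a physical discussion of its dynamics. The closest rigorous dynamical result is that of Alberici, Macris and Mingione \cite{AMM}. They derive convergence rates for two-temperature Langevin systems from logarithmic Sobolev inequalities, which are taken as hypotheses and checked in examples by standard criteria. For the spin dynamics of the SK model with frozen couplings in zero field, $N$-independent inequalities of this kind are known at high temperature \cite{BB,EKZ,OAI}. We know of no previous $N$-independent bound for the coupling dynamics in a spin-glass phase.

Here we analyse the Langevin equation of the slowest level, with all faster levels in equilibrium and no external fields, as in \cite{UC}. For every $L$ and all temperatures we show that the slowest couplings lose the memory of their values in a time which is bounded in $N$ (Theorem \ref{th:forget}). If all $m_\ell\le1$, the range in which the statics is of Parisi type, their whole distribution relaxes at an $N$-independent rate, however cold the neurons are (Theorem \ref{th:hot}). Most of the paper concerns $L=1$ and real $m>1$, where the Hebbian feedback can create barriers. We prove $N$-independent relaxation everywhere outside the closed interval between the bifurcation lines of \cite{CPS,UC}, and for $m>2$ exponentially slow relaxation around the first-order transition (Theorem \ref{th:cold}). Thus, leaving aside the critical line itself, exponentially slow relaxation occurs at some temperature if and only if $m>2$, and it disappears again upon further cooling.

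The proofs use two properties of the conditional law of the couplings given a few replicas of the neurons. Given at least $m$ replicas this law is log-concave. Given one replica, for $m>1$, it obeys a Hardy-type inequality which forces every nearly stationary state to be replica symmetric. We treat general $L$ in section 3, and state the dynamical phase diagram for $L=1$ in section 4. Sections 5 to 7 contain its proof.

\section{Model Definitions}

The neurons are spins $\sigma\in\{-1,1\}^N$ at temperature $T$, with energy $-\sum_{i<j}J_{ij}\sigma_i\sigma_j$. The pairs $i<j$ are divided into groups $I_1,\ldots,I_L$. In \cite{UC} this division is random; our bounds hold for each division separately. For $(i,j)\in I_\ell$,
\begin{equation}
\tau_\ell\,dJ_{ij}=\Big(\frac1N\bra\sigma_i\sigma_j\ket-\mu_\ell J_{ij}\Big)dt+\sqrt{2T_\ell\tau_\ell/N}\;dB_{ij}.
\label{eq:micro}
\end{equation}
Here $\bra\cdot\ket$ is the Gibbs average at the current couplings, the $B_{ij}$ are independent Brownian motions, and all parameters are positive. We put
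\[
\zeta_0=1,\qquad \zeta_\ell=\frac{T}{T_\ell},\qquad m_\ell=\frac{\zeta_\ell}{\zeta_{\ell-1}},\qquad b_\ell^2=\frac{T_\ell}{\mu_\ell T^2},\qquad \kappa=\zeta_Lb_L=\frac1{\sqrt{\mu_LT_L}} .
\]
For $(i,j)\in I_\ell$ we write $J_{ij}=x_{ij}\sqrt{T_\ell/(\mu_\ell N)}$ and $A_{ij}(\sigma)=b_\ell\sigma_i\sigma_j/\sqrt N$, and we collect these $x_{ij}$ in a vector $x^\ell$. The standard Gaussian measure in any dimension is called $\gamma$. The Gibbs measure and the nested free energies are
\[
G_x(\sigma)=\frac{e^{A(\sigma)\cdot x}}{Z(x)},\qquad X_0=\log Z,\qquad X_\ell=\frac1{\zeta_\ell}\log\int e^{\zeta_\ell X_{\ell-1}}\,\gamma(dx^\ell).
\]

Following \cite{UC} we take the adiabatic limit $\tau_1\ll\dots\ll\tau_L$ as part of the definition of the model: the force on each level is averaged over the equilibrium of the faster ones. In time units of $\tau_L/\mu_L$, the slowest couplings $x=x^L$ then obey
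\begin{equation}
dx_t=\big(\zeta_L\nabla X_{L-1}(x_t)-x_t\big)dt+\sqrt2\,dB_t .
\label{eq:langevin}
\end{equation}
For $L=1$ this is exactly (\ref{eq:micro}). The process is reversible with respect to the probability measure $\nu\propto e^{\zeta_LX_{L-1}}\gamma$, with Dirichlet form $\D(g)=\nu(|\nabla g|^2)$. Its spectral gap $\lambda$ and its logarithmic Sobolev constant $\Lambda$ are the best constants in
\[
\lambda\Var_\nu(g)\le\D(g),\qquad \Ent_\nu(g^2):=\nu\Big(g^2\log\frac{g^2}{\nu(g^2)}\Big)\le\Lambda\,\D(g).
\]
One has $\lambda\ge2/\Lambda$, and the relative entropy with respect to $\nu$ decays at least as fast as $e^{-4t/\Lambda}$ \cite{BGL}.

Each partial derivative of $\zeta_LX_{L-1}$ is bounded in modulus by $\kappa/\sqrt N$. Girsanov's formula, used to compare (\ref{eq:langevin}) with the Ornstein--Uhlenbeck process, therefore shows that the relative entropy at time 1 is at most $C_\kappa(N^2+|x_0|^2)$. By Pinsker's inequality, an $N$-independent bound on $\Lambda$ gives equilibration in total variation in a time $O(\log N)$, from every $x_0$ whose norm is polynomial in $N$.

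\section{The $L$-Level Hierarchy}

\subsection{General Properties}

We use the following known inequalities.
\begin{itemize}
\item[(F1)] A probability measure $e^{-U}\gamma$ with $U$ convex has $\Lambda\le2$ (Bakry and \'Emery, see \cite{BGL}).
\item[(F2)] A probability measure $e^{-U}\gamma$ with $U$ $\kappa$-Lipschitz is the image of $\gamma$ under a map with squared Lipschitz constant $P(\kappa)=e^{\kappa^2+4\kappa}$ \cite[Theorem 1.4]{BP}. Hence $\lambda\ge1/P(\kappa)$ and $\Lambda\le2P(\kappa)$.
\item[(F3)] For the uniform measure on $\{-1,1\}^N$, let $\Sigma(F)$ be the sum over $i$ of the mean squared changes of $F$ under a flip of spin $i$. Then $\Var(F)\le\frac14\Sigma(F)$ and $\Ent(F^2)\le\frac12\Sigma(F)$ \cite{Gross}.
\item[(F4)] Consider the uniform measure on the words of length $N$ with prescribed letter frequencies, all at least $\rho_{\min}$. Let $\Sigma'(F)$ be the sum over $i<j$ of the mean squared changes of $F$ under an exchange of the letters at $i$ and $j$. Then $\Ent(F^2)\le\frac{2}{N}\log_2(1/\rho_{\min})\,\Sigma'(F)$ \cite[Theorem 5]{Salez}.
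\end{itemize}

Applied to all couplings at once, (F2) gives only $\Lambda\le e^{CN}$. We apply it instead to the couplings attached to one or two sites. Let $\D_i(g)$ be the part of $\D(g)$ due to the couplings attached to site $i$, so that $\sum_i\D_i=2\D$. For a set $V$ of sites let $x'$ denote the couplings not attached to $V$. Given $x'$, the function $\zeta_LX_{L-1}$ is $\kappa\sqrt{|V|}$-Lipschitz. Therefore
\begin{equation}
\nu\big(\Var_\nu(g\,|\,x')\big)\le P(\kappa\sqrt{|V|})\sum_{i\in V}\D_i(g).
\label{eq:row}
\end{equation}
If a map $\vartheta$ preserves $\nu$ and leaves $x'$ unchanged, then $g$ and $g\circ\vartheta$ have the same conditional law, and so
\begin{equation}
\nu\big((g-g\circ\vartheta)^2\big)\le4P(\kappa\sqrt{|V|})\sum_{i\in V}\D_i(g).
\label{eq:move}
\end{equation}
The main example is the gauge transformation $\vartheta_i$, which reverses $\sigma_i$ and all couplings attached to $i$. It preserves $A(\sigma)\cdot x$, every $X_\ell$, and $\nu$.

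\subsection{Decay of the Programme}

\begin{theorem}\label{th:forget}
Let $N$, $L$, the groups $I_\ell$ and all temperatures be arbitrary. If the average of $g\in L^2(\nu)$ over the group generated by the $\vartheta_i$ vanishes identically, then the stationary process (\ref{eq:langevin}) obeys
\[
0\le\mathbb E[g(x_0)g(x_t)]\le e^{-t/(2P(\kappa))}\,\nu(g^2).
\]
\end{theorem}

\begin{proof}
Apply (F3) on each gauge orbit, average over $\nu$, and use (\ref{eq:move}). This gives
\[
\nu(g^2)\le\tfrac14\sum_i\nu\big((g-g\circ\vartheta_i)^2\big)\le2P(\kappa)\D(g).
\]
The generator commutes with the $\vartheta_i$, so the functions considered form an invariant subspace. On it the spectrum of minus the generator is bounded below by $1/(2P(\kappa))$.
\end{proof}

The theorem applies to each coupling $x_{ij}$, and to each correlation $\bra\sigma_i\sigma_j\ket$ with $i\ne j$, averaged over the faster levels. Two spin states sampled independently at the couplings $x_0$ and $x_t$ therefore have mean squared overlap at most $N^{-1}+e^{-t/(2P(\kappa))}$. This holds also in $SG_L$. There is no conflict with a non-zero order parameter $q_L$, which compares replicas sharing the \emph{same} $x^L$. The argument is a dynamical form of Elitzur's theorem \cite{Elitzur}. It does not apply when quenched biases break the gauge symmetry, as in \cite{Jongen}.

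\subsection{Equilibration for $m_\ell\le1$}

\begin{theorem}\label{th:hot}
If $m_\ell\le1$ for all $\ell$, i.e.\ $T\le T_1\le\dots\le T_L$, then $\Lambda\le2+4P(\kappa)$ for all $N$, $L$ and groups $I_\ell$.
\end{theorem}

\begin{proof}
The joint stationary law of the spins and of all levels is proportional to
\[
\exp\Big[A(\sigma)\cdot x-\sum_{\ell=0}^{L-1}(\zeta_\ell-\zeta_{\ell+1})X_\ell\Big]\gamma(dx^1)\cdots\gamma(dx^L).
\]
Each $X_\ell$ is convex, by H\"older's inequality and induction. Hence (F1) applies to the conditional law given $\sigma$. By gauge symmetry $\sigma$ is uniformly distributed, as in Nishimori's argument \cite{Nishimori}. For $g=g(x^L)$ put $F(\sigma)=\mathbb E[g^2|\sigma]^{1/2}$. The chain rule for the entropy gives
\[
\Ent_\nu(g^2)\le2\D(g)+\Ent(F^2).
\]
For a symmetry $\vartheta$ of the joint law one has $F(\vartheta\sigma)^2=\mathbb E[(g\circ\vartheta)^2|\sigma]$. The triangle inequality then gives
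\begin{equation}
\big(F(\sigma)-F(\vartheta\sigma)\big)^2\le\mathbb E\big[(g-g\circ\vartheta)^2\,\big|\,\sigma\big].
\label{eq:triangle}
\end{equation}
By (F3) and (\ref{eq:move}), $\Ent(F^2)\le4P(\kappa)\D(g)$.
\end{proof}

The constant depends only on the product $\mu_LT_L$. In particular it stays bounded as $T\to0$ at fixed $T_1$, the limit in which \cite{UC} found signs of replica symmetry breaking.

\section{The Single-Level Model: $L=1$}

\subsection{The Saddle-Point Equation}

From now on $L=1$, $m=m_1>1$ and $b=b_1$. Thus $\nu\propto Z^m\gamma$, where $Z$ is the SK partition function at inverse temperature $b$. In the notation of \cite{UC}, $b^2=\beta\pi_1$. With $h$ a centred Gaussian variable of variance $t$, define
\[
\varphi_k(t)=\frac{\mathbb E[\cosh^mh\,\tanh^kh]}{\mathbb E[\cosh^mh]},\qquad\varphi=\varphi_2 .
\]
The replica-symmetric equation of \cite{CPS,UC} is $q=\varphi(b^2q)$. We define
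\[
\frac1{\bsp^2}=\sup_{t>0}\frac{\varphi(t)}t,\qquad\qquad\frac1{b_c^2}=\sup_{t>0}\frac2{t^2}\int_0^t\varphi(s)\,ds .
\]
The lines $b=1$ and $b=\bsp$ are the continuous and the discontinuous bifurcation lines of \cite{UC}, while $b=b_c$ is the thermodynamic transition.

Since $\varphi(t)=t+(m-2)t^2+O(t^3)$, we have $\bsp\le b_c\le1$, and $b_c<1$ if $m>2$. The function $\varphi$ increases with $m$, because $\partial\varphi/\partial m$ is the covariance of two increasing functions of $|h|$. For $m=2$ it equals $\tanh t$. Hence $\bsp=b_c=1$ if $m\le2$.

In appendix A we show that for $b>1$ the function $q-\varphi(b^2q)$ has exactly one positive zero $q^\star$, and that this zero is simple. For $b<\bsp$ we put $q^\star=0$.

\subsection{The Dynamical Phase Diagram}

\begin{theorem}\label{th:cold}
Let $L=1$ and let $m>1$ be real.
\begin{itemize}
\item[(i)] If $b<\bsp$ or $b>1$, then $\Lambda\le C(m,b)$ for all $N$.
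\item[(ii)] If $m>2$, there is a $b_-\in[\bsp,b_c)$ such that, for every $b\in(b_-,1)$, one has $\lambda\le e^{-cN}$ for some $c=c(m,b)>0$ and all large $N$.
\end{itemize}
\end{theorem}

Together with Theorem \ref{th:hot} this gives the following classification of the relaxation time $1/\lambda$.
\begin{center}
\begin{tabular}{l|l|l}
 & bounded in $N$ & exponentially large in $N$\\ \hline
$0<m\le1$ & all $b$ & \\
$1<m\le2$ & all $b\ne1$ & \\
$m>2$ & $b<\bsp$ and $b>1$ & $b_-<b<1$
\end{tabular}
\end{center}

\section{Replica Symmetry of Nearly Stationary States}

\subsection{General Properties}

In this section and the next, $b<\bsp$ or $b>1$. The constants $c,C>0$ depend only on $m$ and $b$. We take $N$ large, since (F2) covers bounded $N$.

Fix $g\ge0$ with $\nu(g^2)=1$ and $\D(g)<\infty$, and put
\[
\eps=\frac{1+\D(g)}N .
\]
Under $\PP$, with expectation $\E$ and $L^2$ norm $\|\cdot\|$, the couplings $x$ have law $g^2\nu$, and the replicas $\sigma^1,\sigma^2,\ldots$ are drawn independently from $G_x$. A small value of $\eps$ means that $g^2\nu$ is nearly stationary. The idea of analysing all such states is also the basis of \cite{LMRRW}.

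Let $n=\lceil m\rceil$. For $S\subset\{1,\ldots,n\}$ of even size we write $\sigma_i^S=\prod_{a\in S}\sigma_i^a$ and $R_S=N^{-1}\sum_i\sigma_i^S$. Pair overlaps are written $R_{ac}$. The type of site $i$ is $\omega_i=(\sigma_i^1\sigma_i^a)_{2\le a\le n}\in\Omega=\{-1,1\}^{n-1}$. The $R_S$ are the Fourier coefficients of the empirical distribution $\rho$ of the types.

For $\eta\in\{-1,1\}^n$ let $\rho^\eta$ be the distribution with coefficients $\eta^S\varphi_{|S|}(b^2q^\star)$. It is the law of the type of $n$ spins which are conditionally independent with means $\eta_a\tanh h$, so all its entries are positive. We call $\mathcal O$ the finite set of the $\rho^\eta$. The aim of this section is the following estimate.

\begin{proposition}\label{pr:rs}
$\E\dist(\rho,\mathcal O)^2\le C\eps$.
\end{proposition}

We measure the breaking of replica symmetry as follows. For a finitely supported probability measure on the Euclidean unit ball, with replicas $u^a$ and overlaps $R_{ac}=u^a\cdot u^c$, let
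\begin{equation}
r^2=\bra R_{12}^2\ket,\qquad W=\bra R_{12}^4\ket-r^4,\qquad\Delta^2=\min_{q,\eta}\big\bra(R_{12}-\eta(u^1)\eta(u^2)q)^2\big\ket .
\label{eq:rWD}
\end{equation}
The minimum is over $q\in[0,1]$ and over functions $\eta$ with values $\pm1$. In appendix B we prove
\begin{equation}
\Delta\le r,\qquad\Delta\le8\sqrt W/r^5 .
\label{eq:rankone}
\end{equation}
Unless stated otherwise, these quantities refer to the law of $\sigma/\sqrt N$ under $G_x$. We shall often use $A(\sigma^1)\cdot A(\sigma^2)=\frac12b^2(NR_{12}^2-1)$, and we write $|A|^2=\frac12b^2(N-1)$.

\subsection{A Hardy-Type Inequality}

Let $\xi$ be the average of $R_{12}^2$ over $\sigma^2$ alone, and let $e=(A(\sigma^1)\cdot x-|A|^2)/N$.

\begin{lemma}\label{le:hardy}
With $\alpha=\frac12(m-1)b^2$, one has $\E W+\E(\xi-r^2)^2+\E(e-\alpha r^2)^2\le C\eps$.
\end{lemma}

\begin{proof}
By gauge symmetry $\nu_\sigma(dx)=2^NG_x(\sigma)\nu(dx)$ is a probability measure. Its density is proportional to $e^{-U}$, where
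\[
U=\tfrac12|x|^2-A(\sigma)\cdot x-(m-1)\log Z .
\]
Put $\partial=A(\sigma)\cdot\nabla$ and $D=\partial U$. With $\sigma^1=\sigma$,
\[
D=N\big(e-\alpha\xi+\alpha/N\big),\qquad\partial D=|A|^2-\tfrac14(m-1)b^4N^2\Var(R_{12}^2\,|\,\sigma^1,x).
\]
By approximation we may take $g$ smooth with compact support. Integration by parts gives $\nu_\sigma(g^2D^2)=\nu_\sigma(g^2\partial D)+2\nu_\sigma(gD\,\partial g)$. We bound the last integrand by $2gD\,\partial g\le\frac12g^2D^2+2|A|^2|\nabla g|^2$ and average over $\sigma$:
\[
\tfrac12\E D^2+\tfrac14(m-1)b^4N^2\,\E\Var(R_{12}^2\,|\,\sigma^1,x)\le|A|^2(1+2\D(g))\le b^2N^2\eps .
\]
Since $m>1$, both terms on the left are non-negative. Finally $\bra(\xi-r^2)^2\ket\le W$, and the Efron--Stein inequality gives $W\le2\bra\Var(R_{12}^2|\sigma^1,x)\ket$.
\end{proof}

\subsection{Exclusion of Atypical Couplings}

Let $\gamma'$ be a translate of $\gamma$, let $\pi=e^\phi\gamma'$, and let $B$ be a set with $\gamma'(B)\le e^{-aN}$. Then for every function $k$
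\begin{equation}
aN\,\pi(k^21_B)\le\pi(k^2)\log2+4\pi(|\nabla k|^2)+\pi(k^2|\nabla\phi|^2).
\label{eq:gauss}
\end{equation}
Indeed $\gamma'(e^{aN1_B})\le2$, so the variational formula for the entropy bounds the left side by $\pi(k^2)\log2+\Ent_{\gamma'}(k^2e^\phi)$. One then applies (F1).

As a first application, let $\mathbf J$ be the symmetric matrix with entries $bx_{ij}/\sqrt N$ and zero diagonal. For a large enough constant $K$, Gaussian concentration gives $\gamma(\|\mathbf J\|_{\rm op}\ge K-1)\le e^{-m^2b^2N}$. Take $\pi=\nu$, for which $|\nabla\phi|^2\le\frac12m^2b^2N$. Take $k=g\chi$, where $\chi$ rises linearly from 0 to 1 as $\|\mathbf J\|_{\rm op}$ goes from $K-1$ to $K$. The last term of (\ref{eq:gauss}) can be absorbed on the left, and we obtain
\begin{equation}
\PP(\|\mathbf J\|_{\rm op}>K)\le C\eps .
\label{eq:norm}
\end{equation}
The second application removes the solution $q=0$ for $b>1$.

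\begin{lemma}\label{le:nopara}
If $b>1$, there is a constant $\delta_1>0$ with $\PP(|R_{12}|\le3\delta_1)\le C\eps$.
\end{lemma}

\begin{proof}
Let $\gamma_\sigma$ be the translate of $\gamma$ with mean $A(\sigma)$. By convexity,
\[
\log Z(x)-\log Z(x-A(\sigma))\le A(\sigma)\cdot\bra A\ket .
\]
We estimate the $\gamma_\sigma$-mean of the left side. The number $\gamma_\sigma(\log Z)$ does not depend on $\sigma$, and the average of the $\gamma_\sigma$ is $Z\gamma/\gamma(Z)$. By Jensen's inequality this number is at least $\log\gamma(Z)=N\log2+\frac14b^2(N-1)$. The second term has mean $\gamma(\log Z)$, and for $b>1$ it is known that $\limsup N^{-1}\gamma(\log Z)<\log2+\frac14b^2$ \cite{Comets}. So the left side has mean at least $2c_0N$ for some $c_0>0$. It is $2|A|$-Lipschitz. By Gaussian concentration the set $B_\sigma=\{A(\sigma)\cdot\bra A\ket\le c_0N\}$ has $\gamma_\sigma(B_\sigma)\le e^{-aN}$ for some $a>0$.

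Fix a small $\delta>0$. By Lemma \ref{le:hardy}, outside an event $\mathcal N$ of probability at most $C_\delta\eps$ we have $|e-\alpha r^2|\le\delta/2$ and $|\xi-r^2|\le\delta$. Let $\chi$ fall linearly from 1 to 0 as $e$ goes from $\delta$ to $2\delta$. On $\{\chi>0\}\setminus\mathcal N$ both $r^2$ and $\xi$ are at most $C\delta$. For small $\delta$ it follows that $x\in B_{\sigma^1}$ there.

Apply (\ref{eq:gauss}) with $\gamma'=\gamma_\sigma$, $\pi=\nu_\sigma$ and $k=g\chi$, and average over $\sigma$. Now $|\nabla\phi|^2=(m-1)^2|\bra A\ket|^2\le CNr^2$, so
\[
a\,\E\chi^2\le C_\delta\eps+C\delta\,\E\chi^2 .
\]
Fixing $\delta$ small enough gives $\E\chi^2\le C\eps$. Outside $\mathcal N$, the condition $\alpha r^2\le\delta/2$ implies $\chi=1$. Hence $\PP(\alpha r^2\le\delta/2)\le C\eps$. The lemma follows from $\E(R_{12}^2-r^2)^2=\E W\le C\eps$.
\end{proof}

\subsection{The Cavity Equations}

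We now adapt the cavity method \cite{TalBook} to the law $g^2\nu$. Fix a site $i$. Let $z$ be the couplings attached to $i$, and $x'$ the others. Let $\bra\cdot\ket'$ be the Gibbs average of the system without $i$, regarded as an average over $u=(\sigma_j)_{j\ne i}/\sqrt N$. Primed overlaps omit the term of site $i$, and $r',W',\Delta'$ refer to $\bra\cdot\ket'$. We write $\E'$ for $\bra\cdot\ket'$ followed by the average over $x'$ under $\PP$.

Put $h(u)=b\,z\cdot u$ and $Y=\bra\cosh h\ket'$. Under $\nu$, the conditional law of $z$ given $x'$ is proportional to $Y^m\gamma$. For $k$ replicas and $S\subset\{1,\ldots,k\}$ of even size define
\begin{equation}
a_S(u^1,\ldots,u^k)=\frac1{\gamma(Y^m)}\int Y^{m-k}\prod_{a\in S}\sinh h(u^a)\prod_{a\notin S}\cosh h(u^a)\;\gamma(dz).
\label{eq:aS}
\end{equation}
For any function $f$ of $u^1,\ldots,u^k$ one then has $\nu(\bra f\sigma_i^S\ket\,|\,x')=\bra fa_S\ket'$. We only need $k\le\max(n,4)$.

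On overlap matrices of the form $R_{ac}=\eta_a\eta_cq$ ($a\ne c$), with $q\in[0,1]$, put $\Gamma_S(R)=\eta^S\varphi_{|S|}(b^2q)$. This is a Lipschitz function on a finite union of segments which meet at the origin. We extend it to a bounded Lipschitz function of all overlap matrices, choosing $\Gamma_\emptyset=1$ and $\Gamma_{\{1,2\}}={\rm sgn}(R_{12})\varphi(b^2|R_{12}|)$. The following deterministic estimates are proved in appendix C.

\begin{lemma}\label{le:cavity}
For every $x'$ one has $a_\emptyset\ge c$ and
\begin{equation}
\big\bra(a_S-\Gamma_S(R'))^2\big\ket'\le C(\Delta'+1/N)^2 .
\label{eq:cav1}
\end{equation}
If $b<\bsp$, there is a constant $\theta<1$ such that, for $k=2$,
\begin{equation}
\big\bra R'_{12}(a_{\{1,2\}}-\theta R'_{12}a_\emptyset)\big\ket'\le C(W'+1/N).
\label{eq:cav2}
\end{equation}
\end{lemma}

To use these estimates we must replace the conditional law of $z$ under $g^2\nu$ by that under $\nu$. This amounts to replacing $g$ by $\bar g=\nu(g^2|x')^{1/2}$. Since $0\le\nu(g|x')\le\bar g$, inequality (\ref{eq:row}) gives
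\[
\nu((g-\bar g)^2)\le2\nu(\Var_\nu(g|x'))\le C\D_i(g).
\]
Put $\eps_i=\eps+\D_i(g)$. The average of $\eps_i$ over the sites is at most $3\eps$. Let $f$ and $F$ be fixed bounded Lipschitz functions of the overlaps $R_S$ of $k$ replicas. They differ by $O(1/N)$ from the same functions $f',F'$ of the primed overlaps. From $a_\emptyset\ge c$ and $\bar g^2\le2g^2+2(g-\bar g)^2$ we obtain
\begin{equation}
\E'f'^2\le C(\E f^2+\eps_i).
\label{eq:tr1}
\end{equation}
From $|g^2-\bar g^2|\le2g|g-\bar g|+(g-\bar g)^2$ and the Cauchy--Schwarz inequality we obtain
\begin{equation}
\E[f(\sigma_i^S-F)]=\E'[f'(a_S-a_\emptyset F')]+O\big(\sqrt{\eps_i}\,\|f\|+\eps_i\big).
\label{eq:tr2}
\end{equation}

\begin{proof}[Proof of Proposition \ref{pr:rs}]
Lemma \ref{le:hardy} and (\ref{eq:tr1}), with $f=R_{12}^2-R_{34}^2$, give $\E'W'\le C\eps_i$. We first show that
\begin{equation}
\E\Delta^2\le C\eps,\qquad\E'\Delta'^2\le C\eps_i .
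\label{eq:Delta}
\end{equation}

Suppose $b<\bsp$. Use (\ref{eq:tr2}) with $S=\{1,2\}$, $f=R_{12}$ and $F=\theta R_{12}$, insert (\ref{eq:cav2}), and average over $i$. This gives $(1-\theta)\|R_{12}\|^2\le C\sqrt\eps\,\|R_{12}\|+C\eps$, so that $\E R_{12}^2\le C\eps$. Now (\ref{eq:Delta}) follows from $\Delta\le r$ and (\ref{eq:tr1}).

Suppose $b>1$. Let $f$ fall linearly from 1 to 0 as $|R_{12}|$ goes from $2\delta_1$ to $3\delta_1$. If $r<\delta_1$, then $\bra f^2\ket\ge\frac34$ by Markov's inequality. Hence (\ref{eq:rankone}) gives $\Delta^2\le C(W+\bra f^2\ket)$, and the same holds with primes. Now (\ref{eq:Delta}) follows from Lemma \ref{le:nopara} and (\ref{eq:tr1}).

In both cases we next use (\ref{eq:tr2}) with $F=\Gamma_S$ and $f=R_S-\Gamma_S$. By (\ref{eq:cav1}), (\ref{eq:tr1}) and (\ref{eq:Delta}), the right side is at most $C(\sqrt{\eps_i}\|f\|+\eps_i)$. The average over $i$ of the left side is $\|f\|^2$. Therefore
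\begin{equation}
\E\big(R_S-\Gamma_S(R)\big)^2\le C\eps .
\label{eq:selfcons}
\end{equation}

For $b>1$, appendix A gives $|q-\varphi(b^2q)|\ge c|q-q^\star|$ for $3\delta_1\le q\le1$. Then (\ref{eq:selfcons}) with $S=\{1,2\}$ and Lemma \ref{le:nopara} give $\E(|R_{12}|-q^\star)^2\le C\eps$. For $b<\bsp$ we have already proved this bound.

Given $x$, let $(q,\eta)$ attain the minimum in (\ref{eq:rWD}), and let $\eta_a$ be the sign assigned to replica $a$. Then $(q-q^\star)^2\le2\Delta^2+2\bra(|R_{12}|-q^\star)^2\ket$. It follows that $\E(R_{ac}-\eta_a\eta_cq^\star)^2\le C\eps$ for $a\ne c$. Since $\Gamma_S$ is Lipschitz, (\ref{eq:selfcons}) now yields $\E(R_S-\eta^S\varphi_{|S|}(b^2q^\star))^2\le C\eps$ for all even $S$.
\end{proof}

\section{Equilibration for $m>1$}

In this section we prove Theorem \ref{th:cold}(i). As in the two-scale method of \cite{GOVW}, we split the entropy into a part at fixed order parameter and a part carried by the order parameter.

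\subsection{Relaxation at Fixed Order Parameter}

Let $s=(\sigma^1,\ldots,\sigma^n)$. For $g=1$ the joint law $\hat\nu$ of $(s,x)$ is proportional to
\[
\exp\Big[\sum_{a\le n}A(\sigma^a)\cdot x-(n-m)\log Z\Big]\gamma(dx).
\]
Since $n\ge m$, (F1) applies to $\hat\nu(\cdot|s)$. Let $p$ and $p_0$ be the laws of $\rho$ under $\PP$ and $\hat\nu$. Let $\mathcal H(\rho)$ be the relative entropy of the corresponding conditional laws of $(s,x)$. The chain rule gives
\begin{equation}
\Ent_\nu(g^2)=\sum_\rho p(\rho)\log\frac{p(\rho)}{p_0(\rho)}+\sum_\rho p(\rho)\mathcal H(\rho).
\label{eq:chain}
\end{equation}
With $F(s)=\hat\nu(g^2|s)^{1/2}$, the chain rule and (F1) also give
\begin{equation}
p(\rho)\mathcal H(\rho)\le p_0(\rho)\Big[2\hat\nu(|\nabla g|^2\,|\,\rho)+\Ent_{\hat\nu(\cdot|\rho)}(F^2)\Big].
\label{eq:cond}
\end{equation}

The measure $\hat\nu$ is invariant under gauge transformations and permutations of the sites. Given $\rho$, the state $\sigma^1$ and the word $(\omega_i)$ are therefore independent and uniformly distributed. Call $\rho$ \emph{regular} if its entries are at least half the smallest entry of the $\rho^\eta$.

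For regular $\rho$ we bound the last term of (\ref{eq:cond}) by tensorizing (F3) and (F4). A flip of $\sigma_i^1$ at fixed types is the map $\vartheta_i$. An exchange of $\omega_i$ and $\omega_j$ at fixed $\sigma^1$ is the transposition of the two sites, composed with $\vartheta_i\vartheta_j$ if $\sigma_i^1\ne\sigma_j^1$. For each of these maps we apply (\ref{eq:triangle}) with $s$ in place of $\sigma$, extend the sum to all $\rho$, and use (\ref{eq:move}). The result is
\begin{equation}
\sum_{\rho\ {\rm regular}}p(\rho)\mathcal H(\rho)\le2\D(g)+C\sum_i\D_i(g)+\frac CN\sum_{i<j}\big(\D_i(g)+\D_j(g)\big)\le C\D(g).
\label{eq:regular}
\end{equation}
For the other $\rho$ we use $p_0(\rho)\Ent_{\hat\nu(\cdot|\rho)}(F^2)\le p(\rho)\,nN\log2$. These $\rho$ have total probability at most $C\eps$, by Proposition \ref{pr:rs}. So the second sum in (\ref{eq:chain}) is at most $C(1+\D(g))$.

\subsection{Fluctuations of the Order Parameter}

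Proposition \ref{pr:rs} does not yet exclude barriers on the scale $N^{-1/2}$. We remove them by showing that thermal fluctuations smooth the law of $\rho$. Let $d=|\Omega|-1$.

Suppose that $\|\mathbf J\|_{\rm op}\le K$, and put $\mathbf B=\mathbf J+K\mathbf 1$. As in \cite{BB}, introduce $y^a=\mathbf B^{1/2}\sigma^a+\xi^a$, with independent standard Gaussian vectors $\xi^a$. Given $x$ and the $y^a$, all spins $\sigma_i^a$ are independent, in the fields $(\mathbf B^{1/2}y^a)_i$. With probability at least $1-C/N$ the squares of these fields sum to at most $CN$. Then at least half of the sites have all their fields bounded by a constant.

At each such site the law of $\omega_i$ dominates a fixed multiple $c_1$ of the uniform law on $\Omega$. We may therefore mark these sites independently with probability $c_1$, and give the marked sites uniform types. With probability at least $1-C/N$ there are at least $k=\lfloor c_1N/4\rfloor$ marked sites.

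Let $\mathcal G$ be the event that all these conditions hold. By (\ref{eq:norm}), $\PP(\mathcal G^c)\le C\eps$. Let $\mathcal F$ be generated by $x$, the $y^a$, the marks, and the types of all sites except the first $k$ marked ones. On $\mathcal G\in\mathcal F$ we have $N\rho=V+M$. Here $V$ is $\mathcal F$-measurable, and given $\mathcal F$ the vector $M$ counts $k$ independent uniform draws from $\Omega$. Let $\bar M$ be its mean. By Stirling's formula, for integer vectors $v$ with sum $k$,
\begin{equation}
cN^{-d/2}e^{-C|v-\bar M|^2/N}\le\PP(M=v\,|\,\mathcal F)\le CN^{-d/2}\qquad\mbox{on }\mathcal G,
\label{eq:stirling}
\end{equation}
where the lower bound requires $|v-\bar M|\le k/(2|\Omega|)$.

\begin{lemma}\label{le:lower}
If $\D(g)\le1$, then $p(\rho)\ge cN^{-d/2}\exp[-CN\dist(\rho,\mathcal O)^2]$ for every empirical distribution $\rho$ of $N$ types.
\end{lemma}

\begin{proof}
Use Proposition \ref{pr:rs} and Markov's inequality. With probability at least $\frac12$, the event $\mathcal G$ holds and $(V+\bar M)/N$ is within $C/\sqrt N$ of $\mathcal O$. So with probability at least $2^{-n-1}$ this happens near one particular $\rho^\eta$. Inequality (\ref{eq:stirling}) gives the claim in a ball of fixed small radius about $\rho^\eta$. Reversing a replica preserves $p$, and such reversals act transitively on $\mathcal O$. The claim therefore holds in such a ball about each point of $\mathcal O$.

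Outside these balls it is enough to have $p(\rho)\ge e^{-CN}$. This follows from (\ref{eq:norm}), because $G_x(\sigma)\ge2^{-N}e^{-KN}$ when $\|\mathbf J\|_{\rm op}\le K$.
\end{proof}

\subsection{The Logarithmic Sobolev Inequality}

By convexity of the relative entropy, the first sum in (\ref{eq:chain}) is at most $\E\log[\PP(\rho|\mathcal F)/p_0(\rho)]$. We bound the numerator by (\ref{eq:stirling}) on $\mathcal G$, and by 1 elsewhere. We bound the denominator by Lemma \ref{le:lower} with $g=1$. The sum is then at most
\[
C+\tfrac d2\,\PP(\mathcal G^c)\log N+CN\,\E\dist(\rho,\mathcal O)^2\le C(1+\D(g)).
\]
By homogeneity, and on replacing $g$ by $|g|$, we have shown for all $g$ that
\begin{equation}
\Ent_\nu(g^2)\le C\D(g)+C\nu(g^2).
\label{eq:defective}
\end{equation}

It remains to bound the gap. The generator has discrete spectrum, because $\log Z$ has bounded first and second derivatives. Let $g_+$ and $g_-$ be the normalized positive and negative parts of an eigenfunction belonging to $\lambda$. Then $\D(g_\pm)=\lambda$, and we may assume $\lambda\le1$. We write $p_\pm$ and $\mathcal H_\pm$ for the associated quantities.

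There are at least $cN^{d/2}$ values of $\rho$ within $N^{-1/2}$ of $\mathcal O$. They are regular, and Lemma \ref{le:lower} gives $p_\pm(\rho)\ge cN^{-d/2}$ for each of them. Given such a $\rho$, the two conditional laws are mutually singular, since $g_+g_-=0$. One of them is therefore at total variation distance at least $\frac12$ from $\hat\nu(\cdot|\rho)$. By Pinsker's inequality, $\mathcal H_+(\rho)+\mathcal H_-(\rho)\ge\frac12$. Summing over these $\rho$ and using (\ref{eq:regular}) gives $c\le C\lambda$.

Finally, Rothaus' inequality \cite{BGL} states that $\Ent_\nu(g^2)\le\Ent_\nu((g-\nu(g))^2)+2\Var_\nu(g)$. Combined with (\ref{eq:defective}) it gives $\Lambda\le C+(C+2)/\lambda$. This proves Theorem \ref{th:cold}(i). \qed

\section{Metastability for $m>2$}

We prove Theorem \ref{th:cold}(ii) by finding a bottleneck in the variable $\Psi=N^{-1}\log(Z/\gamma(Z))$.

\subsection{Local Stability of the Paramagnetic Phase}

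\begin{lemma}\label{le:tail}
For every integer $k\ge2$ and every $b_0<1$ there are $\delta,C>0$ such that $\gamma(\Psi\ge t)\le N^Ce^{-ktN}$ for all $b\le b_0$, $0\le t\le4\delta$ and $N\ge2$.
\end{lemma}

\begin{proof}
Let $R=(R_{ac})_{a<c\le k}$. For uniformly distributed spins, $R$ is an average of $N$ independent bounded vectors with mean zero and unit covariance. By Chernoff's bound each of its values $v$ has probability at most $\exp(-\frac12N|v|^2+CN|v|^3)$. Gaussian integration gives this value a weight of at most $\exp(\frac12b^2N|v|^2)$. There are only polynomially many values. Hence, for a small enough $\eta>0$,
\[
\gamma\big(e^{kN\Psi}\bra1_{|R|\le\eta}\ket\big)\le N^C .
\]
With $a=\frac14(1-b_0^2)$, Gaussian integration for two replicas gives
\begin{equation}
\gamma\big(e^{2N\Psi}\bra e^{aNR_{12}^2}\ket\big)\le(1-b^2-2a)^{-1/2}\le C .
\label{eq:second}
\end{equation}
The part of the event $\{\Psi\ge t\}$ on which $\bra1_{|R|\le\eta}\ket\ge\frac12$ has probability at most $2N^Ce^{-ktN}$. On the other part $\bra R_{12}^2\ket\ge\eta^2/k^2$. By Jensen's inequality and (\ref{eq:second}), that part has probability at most $Ce^{-a\eta^2N/k^2}$. Take $4\delta=a\eta^2/k^3$.
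\end{proof}

\subsection{The Bottleneck}

Choose $k\ge2m+1$, let $b\le b_0$, and put $w(B)=\gamma(e^{mN\Psi}1_B)$, so that $\nu\propto w$. Lemma \ref{le:tail} gives
\begin{equation}
w(\delta\le\Psi\le2\delta)\le N^Ce^{-\delta N},\qquad w(\Psi\le4\delta)\le N^C ,
\label{eq:weights}
\end{equation}
the second bound by summing over layers of width $1/N$. The Paley--Zygmund inequality and (\ref{eq:second}) give $\gamma(e^{N\Psi}\ge\frac12)\ge c$. Since $\gamma(\Psi>\delta)\to0$, we conclude that $w(\Psi\le\delta)\ge c$.

For the other side of the bottleneck we use the following bound, valid for $m\ge1$ and $t\ge0$:
\begin{equation}
\liminf_{N\to\infty}\frac1{mN}\log\gamma(e^{mN\Psi})\ge\frac{m-1}2\int_0^t\Big(\varphi(s)-\frac s{b^2}\Big)ds .
\label{eq:guerra}
\end{equation}
This is the easy half of Talagrand's formula \cite{Tal}. It comes from Guerra's interpolation between the SK model and independent Gaussian fields of variance $t=b^2q$, whose remainder is an average of $\frac14b^2(m-1)(R_{12}-q)^2\ge0$.

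For $b>b_c$ the right side of (\ref{eq:guerra}) is positive for some $t$. Gaussian concentration gives $w(\Psi>C_1)\le1$ for a large constant $C_1$. With (\ref{eq:weights}) it follows that, for large $N$,
\begin{equation}
w(4\delta\le\Psi\le C_1)\ge1\qquad(b_c<b\le b_0).
\label{eq:high}
\end{equation}

To go below $b_c$, fix $b_0\in(b_c,1)$ and take $b\le b_c<b'\le b_0$. We indicate the inverse temperature by a subscript. One has $Z_b\ge Z_{b'}^{b/b'}$. On the set $\{4\delta\le\Psi_{b'}\le C_1\}$ this gives $\Psi_b\ge\Psi_{b'}-C(b'-b)$. If $b'-b$ is small enough, (\ref{eq:high}) at $b'$ therefore implies
\[
w(\Psi\ge2\delta)\ge e^{-\delta N/2}
\]
at $b$. Since $b_0<1$ is arbitrary in (\ref{eq:high}), we have this bound for every $b$ in an interval $(b_-,1)$ with $b_-<b_c$, with $\delta$ depending on $b$.

Let $g$ rise linearly from 0 to 1 as $\Psi$ goes from $\delta$ to $2\delta$. Then $\D(g)\le C\nu(\delta\le\Psi\le2\delta)$ and $\Var_\nu(g)\ge\frac12\min\{\nu(\Psi\le\delta),\nu(\Psi\ge2\delta)\}$. Hence $\lambda\le N^Ce^{-\delta N/2}$. Part (i) forces $b_-\ge\bsp$. This proves Theorem \ref{th:cold}(ii). \qed

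\section{Discussion}

Spin-glass order in the stationary state of a self-programming network does not imply a frozen programme. In the adiabatic, gauge-symmetric model the slowest couplings always lose their autocorrelation on the time-scale $\tau_L$. For $m_\ell\le1$ their entire distribution relaxes on this time-scale. For one level and $m>1$ the same is true throughout the low-temperature phase $b>1$. The exponentially long memory found for $m>2$ is a memory of the phase the network is in. By Theorem \ref{th:forget}, the individual couplings continue to drift.

Several cases remain open. We have not treated the line $b=1$ for $m>1$. For $m>2$ we have located the lower end of the slow window only within $[\bsp,b_c)$; we expect it to be $\bsp$. For $L>1$ with some $m_\ell>1$, only Theorem \ref{th:forget} is available.

All our results take the equilibrium of the faster variables as given. They do not say how widely the time-scales must be separated to achieve this. Nor do they provide an efficient simulation method, since the force in (\ref{eq:langevin}) is itself a spin-glass average. They do show that a network of this kind needs a further ingredient, such as forces which break the gauge symmetry, if it is to retain its slowest couplings for times that grow with $N$.

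\appendix

\section{Uniqueness of the Saddle-Point for $b>1$}

Let $m>1$ and $c=b^{-2}\in(0,1)$. We show that $\varphi(t)-ct$ has exactly one positive zero, and that it is simple. A zero exists, because $\varphi(t)/t$ tends to 1 as $t\to0$ and to 0 as $t\to\infty$. Put
\[
k(x)=\frac{\cosh^mx\,\tanh^2x}x-c\int_0^x\cosh^my\,dy .
\]
Gaussian integration by parts shows that $\varphi(t)-ct$ equals $\int_0^\infty xk(x)e^{-x^2/2t}dx$ times a smooth positive function of $t$.

Suppose that $k$ is positive on $(0,x_0)$ and negative on $(x_0,\infty)$. Then the derivative of $\int_0^\infty xk(x)e^{-(x^2-x_0^2)/2t}dx$ with respect to $t$ is strictly negative, which proves the claim.

To establish this sign pattern, put $p=\tanh^2x$ and $y=x^{-1}\tanh x$. Then
\[
k'(x)=(1-c-v(x))\cosh^mx,\qquad v=(1-y)^2-(m-2)py .
\]
We have $k(0)=0$, $v(0)=0$ and $v(\infty)=1$. It therefore suffices to show that $v$ is strictly increasing wherever it is positive.

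For $m\ge2$ write
\[
v=(1-y)^2\Big[1-\frac{(m-2)y}{(\coth x-1/x)^2}\Big].
\]
Since $y$ decreases and $\coth x-1/x$ increases, the first factor is strictly increasing and the second is non-decreasing.

For $1<m<2$, $v$ is a proper convex combination of $(1-y)^2$ and $v_1=(1-y)^2+py$. It is enough that $v_1$ be non-decreasing. With $s=1-p$,
\[
xv_1'=2ps-(2y-1-s)(y-s),\qquad0\le y-s\le p .
\]
So we need only $2y-1-s\le2s$, that is $(4-3p)/y\ge2$. From $1/y=\sum_{j\ge0}p^j/(2j+1)$ we get
\[
\frac{4-3p}y=4+\sum_{j\ge1}\frac{2j-7}{4j^2-1}\,p^j\ge4-\frac53-\frac15-\frac1{35}>2 .
\]

\section{From Squared Overlaps to Overlaps}

Here we prove (\ref{eq:rankone}). The first inequality is the choice $q=0$. For the second, let $M=\bra uu^{\rm T}\ket$, and let $\mathcal K$ be the covariance operator of the random matrix $uu^{\rm T}$. We write $|\cdot|$ for Hilbert--Schmidt norms. Expanding $R_{12}^2={\rm Tr}(u^1u^{1{\rm T}}u^2u^{2{\rm T}})$ about $M$ gives
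\[
W=|\mathcal K|^2+2\Var(u\cdot Mu).
\]
Let $q$ be the largest eigenvalue of $M$, with unit eigenvector $v$. Then $r^2=|M|^2\le q\le1$. Write $u=\alpha v+w$ with $w\perp v$, and $M_\perp=\bra ww^{\rm T}\ket$. We have $\bra\alpha^2\ket=q$ and $\bra\alpha w\ket=0$.

The matrix $\bra\alpha^2ww^{\rm T}\ket$ is the compression of $\mathcal K$ to the subspace $\{vy^{\rm T}:y\perp v\}$. The matrix $\bra(\alpha^2-q)ww^{\rm T}\ket$ is an orthogonal projection of $\mathcal K(vv^{\rm T})$. Both have norm at most $\sqrt W$, and their difference is $qM_\perp$. Hence
\[
\bra(w^1\cdot w^2)^2\ket^{1/2}=|M_\perp|\le2\sqrt W/q .
\]
Next, $u\cdot Mu=q\alpha^2+w\cdot M_\perp w$, where the last term lies in $[0,|M_\perp|]$. So $\alpha^2$ has standard deviation at most $3\sqrt W/q^2$, and
\[
\bra(|\alpha|-\sqrt q)^2\ket^{1/2}\le3\sqrt W/q^{5/2}.
\]
Take $\eta(u)={\rm sgn}\,\alpha$, with ${\rm sgn}\,0=1$. Then $\eta(u^1)\eta(u^2)R_{12}-q=|\alpha^1||\alpha^2|-q\pm w^1\cdot w^2$. This gives $\Delta\le8\sqrt W/q^{5/2}\le8\sqrt W/r^5$.

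\section{Building Blocks of the Cavity Equations}

Here we prove Lemma \ref{le:cavity}. We drop the primes, and write $\varrho=|u|^2=1-1/N$. Norms $\|\cdot\|_p$ refer to $\gamma(dz)$. We have $Y\ge1$, and by Jensen's inequality each moment of $Y$ is bounded by a constant. Hence $a_\emptyset\ge\gamma(Y^{m-k})/\gamma(Y^m)\ge c$.

\subsection{Proof of (\ref{eq:cav1})}

Let $(q,\eta)$ attain the minimum in (\ref{eq:rWD}). Since $\Gamma_S$ is Lipschitz, it suffices to compare $a_S$ with $\eta^S\varphi_{|S|}(b^2q)$. Replacing $u$ by $\eta(u)u$ leaves $Y$ unchanged and multiplies $a_S$ by $\eta^S$. So we may assume $\eta=1$. Then $q=|\bar u|^2$ with $\bar u=\bra u\ket$. Both $R_{12}$ and $u\cdot\bar u$ have mean $q$ and variance at most $\Delta^2$.

Put $Y_0=e^{b^2(\varrho-q)/2}\cosh h(\bar u)\ge1$. Gaussian integration and a Taylor expansion about $q$ give
\[
\|Y-Y_0\|_2^2=e^{b^2\varrho}\big\bra\cosh(b^2R_{12})-2\cosh(b^2u^1\cdot\bar u)+\cosh(b^2q)\big\ket\le C\Delta^2 .
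\]
By the Cauchy--Schwarz inequality, replacing $Y$ by $Y_0$ throughout (\ref{eq:aS}) changes $a_S$ by at most $C\Delta$.

After this replacement the numerator and the denominator are, up to explicit prefactors, averages of fixed smooth functions of the Gaussian vector $(h(\bar u),h(u^1),\ldots,h(u^k))$. The derivatives of these functions grow at most exponentially. By Gaussian interpolation the averages are Lipschitz functions of the Gram matrix of $(\bar u,u^1,\ldots,u^k)$.

We may therefore replace $\varrho$ by 1, and all other entries of this matrix by $q$. The resulting error has root mean square at most $C(\Delta+1/N)$. Now $h(u^a)=h+b\sqrt{1-q}\,\xi_a$, where $h=h(\bar u)$ has variance $b^2q$ and the $\xi_a$ are independent standard Gaussian variables. Integrating over the $\xi_a$ gives exactly $\varphi_{|S|}(b^2q)$.

\subsection{Proof of (\ref{eq:cav2})}

Choose $\theta$ with $(b/\bsp)^2<\theta<1$; then also $b^2<\theta$. Call $\Xi$ the left side of (\ref{eq:cav2}). We distinguish two cases, according to a small constant $\delta$.

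Suppose first that $r<\delta$. Put $V_b(z)=\bra u\sinh(b\,z\cdot u)\ket$, so that
\[
\bra R_{12}a_{\{1,2\}}\ket=\frac{\gamma(Y^{m-2}|V_b|^2)}{\gamma(Y^m)},\qquad\|V_b\|_2^2=e^{b^2\varrho}\bra R_{12}\sinh(b^2R_{12})\ket\le Cr^2 .
\]
The Ornstein--Uhlenbeck operator with correlation $1/\sqrt7$ maps $V_{\sqrt7b}$ to $e^{3b^2\varrho}V_b$. Nelson's hypercontractivity \cite{BGL} therefore gives $\|V_b\|_8\le\|V_{\sqrt7b}\|_2\le Cr$. Moreover
\[
\|Y-e^{b^2\varrho/2}\|_2^2=e^{b^2\varrho}\bra\cosh(b^2R_{12})-1\ket\le Cr^2 .
\]
By H\"older's inequality,
\[
\bra R_{12}a_{\{1,2\}}\ket=\bra R_{12}\sinh(b^2R_{12})\ket+O(r^3)\le b^2r^2+C(r^3+W).
\]
From (\ref{eq:cav1}) with $S=\emptyset$, and $\Delta\le r$, we have $\bra R_{12}^2a_\emptyset\ket\ge r^2-C(r^2+\sqrt W)(r+1/N)$. Hence
\[
\Xi\le-(\theta-b^2)r^2+C\big(r^3+r\sqrt W+W+1/N\big).
\]
If $\delta$ is small enough, this is at most $C(W+1/N)$.

Now fix this $\delta$ and suppose that $r\ge\delta$. By the definition of $\bsp$ we have $|\Gamma_{\{1,2\}}|\le(b/\bsp)^2|R_{12}|$. Then (\ref{eq:cav1}) and (\ref{eq:rankone}) give $\Xi\le-c\delta^2+C(\sqrt W+1/N)$. This is again at most $C(W+1/N)$. \qed

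\end{document}
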